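# FINITE ELEMENT APPROXIMATION OF DIRICHLET CONTROL PROBLEMS WITH FINITELY MANY ROUGH ACTUATORS

Claude

*Autonomous unpublished manuscript*

□ *We study linear finite elements for the optimal control of the Poisson equation in a Lipschitz polygon with mixed boundary conditions. The Dirichlet datum is a linear combination of finitely many bounded functions, the actuators. For a bounded desired state, we prove second-order convergence of the control on suitably graded meshes with $\mathcal O(h^{-2})$ triangles, provided that the actuators lie edgewise in $W^{\sigma,1}$ for some $\sigma>0$. On quasi-uniform meshes in $H^2$-regular polygons, again for a bounded desired state, actuators of bounded variation that are regular near the vertices give the order $h^2|\ln h|^2$. An example shows that this order is attained.*

**Keywords** Dirichlet boundary control; Discontinuous boundary data; Error estimates; Finite elements; Graded meshes.

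**AMS Subject Classification** 65N30; 65N15; 65N50; 49M25.

## 1. INTRODUCTION

This paper is concerned with *a priori* error estimates for elliptic optimal control problems in which finitely many control parameters act through the Dirichlet boundary condition. Vexler [18] proved that the discrete controls converge with order $h^2$ on quasi-uniform meshes if the domain admits $H^2$ regularity and the actuators are traces of functions in $H^{5/2}(\Omega)$. The first hypothesis excludes re-entrant corners. The second excludes the characteristic function of a boundary segment, for which the state is not even in $H^1(\Omega)$. We show that, on graded meshes and for a bounded desired state, the first hypothesis can be dropped. The second can be replaced by boundedness and an arbitrarily small amount of smoothness.

Later work has mostly dealt with controls in $L^2(\partial\Omega)$, see [1, 6, 9, 11], and with the discrete normal derivative of the adjoint state. On general quasi-uniform meshes, the known orders for this derivative reach $1$ in $L^2(\partial\Omega)$ [1] and $3/2$ in $H^{-1/2}(\partial\Omega)$ [19]. The results closest to ours are due to Pfefferer and Winkler. In [12], they obtain second order, up to logarithms, for the normal derivative on boundary concentrated meshes with $\mathcal O(h^{-2}|\ln h|)$ cells, provided that all angles are below $2\pi/3$. In [13], they use boundary grading to restore the optimal order for the state in convex polygons when it lies in a space between $H^1(\Omega)$ and $H^2(\Omega)$. Very weak solutions are approximated with reduced order in [2, 5], and finitely many jumps are treated in [4] by subtracting singular functions.

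We consider the following problem. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $\Gamma_D$ a nonempty union of closed edges, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. Vertices with angle $\pi$ are allowed. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add a subscript for other sets. Let $V^0=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\}$, let $Q=\mathbb R^n$ carry a Hilbert norm $\|\cdot\|_Q$, and let $Q_{ad}\subset Q$ be nonempty, closed and convex. With
$$Bq=\sum_{i=1}^n q_ig_i,\qquad g_i\in L^\infty(\Gamma_D),$$
and $f\in L^2(\Omega)$, the state equation is
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=Bq\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\Gamma_N. \tag{1.1}$$
For $\alpha>0$ and $\bar u\in L^p(\Omega)$, $2\le p\le\infty$, the control problem reads
$$\text{Minimize } J(q,u)=\tfrac12\|u-\bar u\|^2+\tfrac\alpha2\|q\|_Q^2,\quad q\in Q_{ad},\ \text{ subject to (1.1).} \tag{1.2}$$

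Let $\mathcal T_h$ be conforming, shape regular triangulations whose nodes include the vertices of $\Omega$. Let $V_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\varphi_a\}$ and nodal interpolation $i_h$, and put $V_h^0=V_h\cap V^0$. For a node $a\in\Gamma_D$, let $\Gamma_a$ be the union of the one or two faces in $\Gamma_D$ that contain $a$. We discretize boundary data by means of the dual basis of Wohlmuth [20]:
$$\Pi_hg=\sum_{a\in\Gamma_D}\frac{(g,3\varphi_a-1)_{\Gamma_a}}{(1,\varphi_a)_{\Gamma_a}}\,\varphi_a|_{\Gamma_D}. \tag{1.3}$$
The discrete problem is to minimize $J(q_h,u_h)$ over $Q_{ad}\times V_h$ subject to
$$u_h=\Pi_hBq_h\ \text{ on }\Gamma_D,\qquad(\nabla u_h,\nabla\phi_h)=(f,\phi_h)\quad\forall\phi_h\in V_h^0. \tag{1.4}$$
This is the scheme of [18] with a particular local interpolation of the boundary datum.

Our main result, Theorem 3.3, bounds $\|q-q_h\|_Q$ for all $2\le p\le\infty$. For $\bar u\in L^\infty(\Omega)$ it has the following consequences, all on meshes with $\mathcal O(h^{-2})$ cells.

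- In every polygon, if the $g_i$ are bounded and lie edgewise in $W^{\sigma,1}$ for some $\sigma>0$, a suitable grading gives $\|q-q_h\|_Q=\mathcal O(h^2)$. The mesh does not depend on where the actuators are singular.
- For actuators that are only bounded and measurable, a suitable grading gives any order below two.
- On quasi-uniform meshes in $H^2$-regular polygons, actuators of bounded variation that are regular near the vertices give $\|q-q_h\|_Q=\mathcal O(h^2|\ln h|^2)$. This bound is sharp, including the power of the logarithm.

**Remark 1.1.** We use local energy estimates in the manner of [7, 10] and duality on dyadic rings as in [15] and [12]. The benefit of a boundary approximation with vanishing moments is known, see [3]. In special domains such as rectangles, an order close to two for jumps could also be derived from the maximum norm estimates of [14]. Here we split the actuator into pieces of different scales and pair each piece with a local error bound for the adjoint state at the same scale. To our knowledge, the three statements above are new.

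Section 2 treats the continuous problem and the local regularity of adjoint states. Section 3 contains the error analysis. In Section 4 we give two examples with lower bounds, and Section 5 lists open questions.

## 2. OPTIMIZATION PROBLEM

Let $\omega_j\in(0,2\pi)$ be the angle at the $j$th vertex. Put $\lambda_j=\pi/(2\omega_j)$ if the boundary condition changes its type there, and $\lambda_j=\pi/\omega_j$ otherwise. With $p'$ the exponent conjugate to $p$, we set
$$\lambda=\min_j\lambda_j>\tfrac14,\qquad\Lambda=\min(\lambda,2/p'),\qquad L(t)=\ln(e+1/t).$$
Let $r(x)$ be the distance from $x$ to the set of vertices. We fix $\mu\in(0,1]$ with
$$\mu<\lambda\qquad\text{or}\qquad\mu=\lambda=1. \tag{2.1}$$
The notation $a\lesssim b$ means $a\le cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. In Sections 2 and 3, except in Remark 2.3 and Corollary 3.4, $c$ depends only on the geometry, on the parameters $p,\mu,s,\tau,\nu$ (the last three are introduced below), and on the mesh constants.

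For $w\in L^2(\Omega)$, let $z=Gw\in V^0$ solve $(\nabla z,\nabla\phi)=(w,\phi)$ for all $\phi\in V^0$. By [8, Chapter 2], $z$ is the sum of an $H^2$ function and finitely many cut-off singular functions that are homogeneous with degrees in $[\lambda,1)$. All terms depend continuously on $w$. In particular, $H^2$ regularity holds exactly when $\lambda\ge1$, and in all cases
$$\|z\|_{L^\infty(\Omega)}+\|z\|_{W^{2,1}(\Omega)}+\|r^{1-\mu}\nabla^2z\|\lesssim\|w\|. \tag{2.2}$$
Hence $\|\partial_nz\|_{L^1(\Gamma_D)}\lesssim\|w\|$, and for Lipschitz functions $v$ we have
$$(\nabla v,\nabla z)=(v,w)+(v,\partial_nz)_{\Gamma_D}. \tag{2.3}$$
For $g\in L^\infty(\Gamma_D)$, we define $Hg\in L^2(\Omega)$ by transposition, cf. [2, 5]:
$$(Hg,w)=-(g,\partial_nGw)_{\Gamma_D}\quad\forall w\in L^2(\Omega). \tag{2.4}$$
By (2.3) and approximation, $Hg$ is the usual weak solution whenever the latter exists. The solution of (1.1) is $S(q)=Gf+HBq$, and the reduced cost functional is $j(q)=J(q,S(q))$.

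**Proposition 2.1.** *We have $\|Hg\|_{L^\infty(\Omega)}\le\|g\|_{L^\infty(\Gamma_D)}$. Problem* (1.2) *has exactly one solution $q$, and $j'(q)(\delta q-q)\ge0$ for all $\delta q\in Q_{ad}$.*

*Proof.* If $w\ge0$, then $Gw\ge0$, so $\partial_nGw\le0$ on $\Gamma_D$. Taking $v=1$ in (2.3) gives $\|\partial_nGw\|_{L^1(\Gamma_D)}=\|w\|_{L^1(\Omega)}$. For general $w$, splitting into positive and negative parts gives the same relation with "$\le$". The first claim now follows from (2.4). The others hold because $j$ is quadratic and $j''\ge\alpha$. □

To measure the smoothness of the actuators, we localize them. Write $U(y,t)=\{x\in\Omega\mid|x-y|<t\}$. Choose $c_0\in(0,\frac12]$ such that $U(y,c_0r(y))$ is a half-disc for every $y\in\Gamma_D$ that is not a vertex. We cover $\Gamma_D$ without its vertices by a family $\mathcal I$ of open segments $I$ with midpoints $y_I$ and half-lengths $R_I=c_0r(y_I)/16$, such that every dyadic range contains boundedly many $R_I$. We fix a partition of unity $\chi_I\in C_0^\infty(I)$ with $|\chi_I^{(i)}|\le c_iR_I^{-i}$. The concentric segment of $k$-fold length is denoted by $kI$.

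A function $g$ supported in $I$ is regarded as a function on the line through $I$. With $\Delta_t^2g=g(\cdot+t)-2g+g(\cdot-t)$, its scaled Nikolskii norm is
$$\|g\|_{I,s,k}=R_I^{-1/k}\Big(\|g\|_{L^k(\mathbb R)}+\sup_{t>0}\,(R_I/t)^s\|\Delta_t^2g\|_{L^k(\mathbb R)}\Big).$$
Finally, let $H_N^2=\{v\in H^2(\Omega)\mid\partial_nv=0\text{ on }\Gamma_N\}$.

**Assumption 2.2.** There are $s\in[0,2]$, $\tau>-\min(1,\lambda)$ and $M>0$ such that, for each $q\in Q$, one can write $Bq=v|_{\Gamma_D}+g$ with $v\in H_N^2$ and
$$\|v\|_{H^2(\Omega)}+\|g\|_{L^\infty(\Gamma_D)}+\sup_{I\in\mathcal I}R_I^{-\tau}\|\chi_Ig\|_{I,s,p'}\le M\|q\|_Q.$$

**Remark 2.3.** The assumption holds in the following cases.

- (a) For arbitrary bounded actuators, take $s=\tau=0$.
- (b) For actuators of bounded variation, take $p=\infty$, $s=1$, $\tau=0$. If they agree near the vertices with traces of functions in $H^2_N$, every $\tau$ is admissible.
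- (c) For bounded actuators that lie edgewise in $W^{\sigma,1}$, $0<\sigma<1$, take $p=\infty$, $s=\sigma/8$, $\tau=-1/8$. Indeed, for $t\le R=R_I$,
$$R^{-1}\|\Delta_t^2(\chi_Ig_i)\|_{L^1}\lesssim\min(1,t^\sigma/R)\le(t^\sigma/R)^{1/8}\lesssim R^{-1/8}(t/R)^{\sigma/8}.$$
- (d) For actuators that lie edgewise in $H^2$, possibly with jumps at the vertices, take $p=s=2$, $\tau=0$.

We also need local information on $z=Gw$. Choose $r_0>0$ such that, for every vertex $y$, the set $U(y,r_0)$ is a circular sector on which $r=|x-y|$. For $y\in\Gamma_D$ we abbreviate $U_t=U(y,t)$, $0<t\le T$, and distinguish a flat case and a vertex case:

- **(F)** $y$ is not a vertex, $T\le c_0r(y)$, $\beta=1$, and $[\phi]_t=t\|\nabla^2\phi\|_{U_t}$;
- **(V)** $y$ is a vertex, $T=r_0$, $\beta=\lambda$, and $[\phi]_t=t^\mu\|r^{1-\mu}\nabla^2\phi\|_{U_t}$.

Let $\Sigma_t$ be the circular arc in $\partial U_t$. If $\phi\in H^1(U_T)$ vanishes on $\Gamma_D$, Wirtinger's inequality bounds $\|\phi\|_{\Sigma_t}$ by $t/\beta$ times the norm of the tangential derivative. Hence, for almost all $t$,
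$$\|\phi\|_{\Sigma_t}\le\frac t\beta\|\nabla\phi\|_{\Sigma_t},\qquad|(\phi,\partial_n\phi)_{\Sigma_t}|\le\frac t{2\beta}\|\nabla\phi\|_{\Sigma_t}^2. \tag{2.5}$$
Suppose in addition that $-\Delta\phi=\psi\in L^2(U_T)$ weakly, with the natural condition on $\Gamma_N$. Scaling, a radial cut-off, (2.2) and (2.5) give
$$\begin{aligned}[\phi]_{3t/4}&\lesssim\|\nabla\phi\|_{U_t}+t\|\psi\|_{U_t},\\ t\|\nabla^2\phi\|_{U_{3t/4}\setminus U_{t/6}}&\lesssim\|\nabla\phi\|_{U_t\setminus U_{t/8}}+t\|\psi\|_{U_t\setminus U_{t/8}}.\end{aligned} \tag{2.6}$$

In case (F), we put $m=\min(p,4)$ and
$$Z(y,t)=t^{2-2/m}\|\nabla^2z\|_{L^m(U(y,t))}.$$
Then $[z]_t\lesssim Z(y,t)$. Traces of $W^{1,m}$ functions lie in $L^p$, so the Poincaré inequality yields
$$\inf_{b\in\mathbb R}\|\partial_nz-b\|_{L^p(\Gamma_D\cap\partial U_t)}\lesssim t^{-1/p'}Z(y,t). \tag{2.7}$$
Let $W_t$ be the union of the sets $U(y,t)$ over the vertices $y\in\Gamma_D$. We write $L_p(R,t)=L(R)$ for $p<\infty$ and $L_\infty(R,t)=L(t)$.

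**Proposition 2.4.** *Let $\|w\|_{L^p(\Omega)}\le1$, $z=Gw$, $I\in\mathcal I$ and $R=R_I$. Then:*

(i) $\|\nabla z\|_{W_t}+t^\mu\|r^{1-\mu}\nabla^2z\|_{W_t}\lesssim t^\Lambda L(t)$ *for* $0<t\lesssim1$;

(ii) $\|\partial_nz\|_{L^p(I)}\lesssim R^{\Lambda-1/p'}L(R)$;

(iii) $\|Z(\cdot,t)\|_{L^p(3I)}\lesssim R^{\Lambda+1/p}(t/R)^{1+1/p'}L_p(R,t)$ *for* $0<t\le4R$.

*Proof.* For $t\ge r_0/2$, (i) follows from (2.2). Otherwise consider case (V) and put $\Phi(t)=\|\nabla z\|_{U_t}$. Green's formula, (2.5) and $\|w\|_{U_t}\lesssim t^{1-2/p}$ give
$$\Phi^2\le\frac t{2\lambda}(\Phi^2)'+ct^{2/p'}\Phi.$$
Thus $(t^{-\lambda}\Phi)'\ge-ct^{2/p'-\lambda-1}$ wherever the nondecreasing function $\Phi$ is positive. Integration from $t$ to $r_0$ shows $\Phi(t)\lesssim t^\Lambda L(t)$. Together with (2.6), this proves (i).

Next, reflect $z$ and $w$ oddly across the diameter of $U(y_I,16R)$, and split $z$ into the Newtonian potential of $w$ and a harmonic function. The Calderón–Zygmund constant in $L^k$ is $\mathcal O(k)$ for $2\le k<\infty$, see [16, Chapter II]. Since $U(y_I,16R)\subset W_{cR}$, we obtain, uniformly for finite $k\in[2,p]$,
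$$R^{2-2/k}\|\nabla^2z\|_{L^k(U(y_I,8R))}\lesssim\|\nabla z\|_{W_{cR}}+kR^{2/p'}\lesssim R^\Lambda(L(R)+k). \tag{2.8}$$
The scaled trace inequality, (i), and (2.8) with $k=m$ imply (ii).

For $p<\infty$, Hölder's inequality and Fubini's theorem give
$$\|Z(\cdot,t)\|_{L^p(3I)}\lesssim t^{2-1/p}\|\nabla^2z\|_{L^p(U(y_I,8R))},$$
and (iii) follows from (2.8) with $k=p$. For $p=\infty$, we use $Z(y,t)\lesssim t^{2-2/k}\|\nabla^2z\|_{L^k(U(y_I,8R))}$ and (2.8) with $k=4+\ln(4R/t)$. □

## 3. *A PRIORI* ERROR ANALYSIS

The parameter $\mu$ from (2.1) governs the grading towards the vertices. A second parameter $\nu\in(\frac12,1]$ governs the grading towards $\Gamma_D$. Let $d(x)$ be the distance from $x$ to the union of $\Gamma_D$ and the vertices, and put
$$r_*=h^{1/\mu},\qquad\tilde r=r+r_*,\qquad\mathfrak h=h\,\tilde r^{\,1-\mu}\Big(\frac d{\tilde r}+\Big(\frac{r_*}{\tilde r}\Big)^{\mu/\nu}\Big)^{1-\nu}. \tag{3.1}$$
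Throughout, $h$ is sufficiently small, depending only on the same quantities as $c$.

**Assumption 3.1.** The diameter of every cell $K\in\mathcal T_h$ satisfies $h_K\sim\mathfrak h(x)$ for all $x\in K$.

**Remark 3.2.** The choice $\mu=\nu=1$ gives quasi-uniform meshes. Since $\nu>\frac12$, the number of cells is always bounded by
$$c\int_\Omega\mathfrak h^{-2}\lesssim h^{-2}\int_\Omega(1+r^{2\mu-2\nu})\,d^{2\nu-2}\lesssim h^{-2}.$$
Such meshes exist. Starting from a suitably labeled coarse mesh, apply newest vertex bisection as long as some cell has $h_K>\min_K\mathfrak h$. Every cell $K'$ created by the conforming refinement of $K$ satisfies $h_K+\operatorname{dist}(K,K')\lesssim h_{K'}$, see [17, Section 5]. Differentiating (3.1) shows that $\mathfrak h$ is Lipschitz uniformly in $h$. Hence $\mathfrak h\lesssim h_{K'}$ on $K'$.

Let $G_hw\in V_h^0$ be the Ritz projection of $Gw$. Let $H_hg\in V_h$ be the function with trace $\Pi_hg$ on $\Gamma_D$ and $(\nabla H_hg,\nabla\phi_h)=0$ for all $\phi_h\in V_h^0$. The solution operator of (1.4) is $S_h(q)=G_hf+H_hBq$, and we set $j_h(q)=J(q,S_h(q))$. The smallest eigenvalue $\hat\gamma$ of $j_h''$ is at least $\alpha$, so the discrete optimal control $q_h$ exists and is unique.

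The order of convergence is determined by an edge exponent and a vertex exponent:
$$\kappa_e=\frac{s+1/p'}\nu,\qquad\kappa_v=\frac{\Lambda+\tau}\mu,\qquad\kappa=\min(\kappa_e,\kappa_v).$$

**Theorem 3.3.** *Let $f\in L^2(\Omega)$ and $\bar u\in L^p(\Omega)$, $2\le p\le\infty$. Let $\mu$ satisfy* (2.1)*, let $\frac12<\nu\le1$, and let Assumptions* 2.2 *and* 3.1 *hold. Then*
$$\|q-q_h\|_Q\le\frac{cM}{\hat\gamma}\,\Theta_h\,\big(\|f\|+\|\bar u\|_{L^p(\Omega)}+M\|q\|_Q\big),$$
*where*
$$\Theta_h=\begin{cases}h^2&\text{if }\kappa>2,\\ h^\kappa|\ln h|^2&\text{if }\kappa\le2\text{ and }\kappa_e\ne\kappa_v,\\ h^\kappa|\ln h|^4&\text{if }\kappa_e=\kappa_v\le2.\end{cases}$$
*The constant $c$ is independent of $h$, $n$, $\alpha$, $Q_{ad}$, $B$, $f$ and $\bar u$.*

Inserting the parameters from Remark 2.3 gives the following statements.

**Corollary 3.4.** *Let $f\in L^2(\Omega)$ and let Assumption* 3.1 *hold. In* (i)–(iii)*, let $\bar u\in L^\infty(\Omega)$.*

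(i) *If the $g_i$ are bounded and lie edgewise in $W^{\sigma,1}$, $0<\sigma<1$, then $\|q-q_h\|_Q=\mathcal O(h^2)$ for $\mu\le\frac1{16}$ and $\frac12<\nu<\frac12+\frac\sigma{16}$.*

(ii) *If the $g_i$ are bounded and $2\mu<\min(\lambda,2)$, the error is $\mathcal O(h^{1/\nu}|\ln h|^2)$.*

(iii) *If the $g_i$ have bounded variation and $2\mu<\min(\lambda,2)$, the error is $\mathcal O(h^2)$ for $\nu<1$ and $\mathcal O(h^2|\ln h|^2)$ for $\nu=1$. The latter bound also holds on quasi-uniform meshes if $\lambda\ge1$ and the $g_i$ agree near the vertices with traces of functions in $H_N^2$.*

(iv) *Let $\bar u\in L^2(\Omega)$ and $\nu=1$. The error is $\mathcal O(h^2)$ if the $g_i$ are traces of functions in $H_N^2$ and $\mu$ satisfies* (2.1)*. The same holds if they lie edgewise in $H^2$ and $2\mu<\min(\lambda,1)$.*

The proof in [18] uses that the states lie in $H^2(\Omega)$, that is, $Hg_i\in H_N^2$. For the scheme (1.4), that situation is contained in part (iv) with $\mu=1$.

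We prove Theorem 3.3 at the end of this section. The first step is [18, Proposition 3.5], whose short proof we recall.

**Proposition 3.5.** *We have $\hat\gamma\|q-q_h\|_Q\le\|\nabla j(q)-\nabla j_h(q)\|_Q$.*

*Proof.* With $\delta q=q_h-q$, optimality gives $j_h'(q_h)(\delta q)\le0\le j'(q)(\delta q)$. Hence
$$\hat\gamma\|\delta q\|_Q^2\le j_h'(q_h)(\delta q)-j_h'(q)(\delta q)\le j'(q)(\delta q)-j_h'(q)(\delta q).\qquad\square$$

The main task is to estimate $Hg-H_hg$. On a triangle, $W^{2,1}$ embeds into $C^0\cap H^1$, so
$$\begin{aligned}h_K^{-1}\|\phi-i_h\phi\|_K+\|\nabla(\phi-i_h\phi)\|_K&\lesssim\|\nabla^2\phi\|_{L^1(K)}\\&\lesssim\min\big(h_K\|\nabla^2\phi\|_K,\ h\|r^{1-\mu}\nabla^2\phi\|_K\big).\end{aligned} \tag{3.2}$$
The last step uses $\|r^{\mu-1}\|_K\lesssim h$. This follows from $h_K\lesssim hr^{1-\mu}$ if $r\ge r_*$ on $K$, and from $r\lesssim r_*$ on $K$ otherwise.

From now on, let $\|w\|_{L^p(\Omega)}\le1$, $z=Gw$, $z_h=G_hw$ and $\zeta=z-z_h$. By (2.2), (3.2) and the Aubin–Nitsche argument,
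$$\|\zeta\|+h\|\nabla\zeta\|\lesssim h^2\|w\|\lesssim h^2. \tag{3.3}$$

On a face with endpoints $a$ and $b$, the function $3\varphi_a-1$ is orthogonal to $\varphi_b$ and has the same integral as $\varphi_a$. Moreover, $(3\varphi_a-1)+(3\varphi_b-1)=1$. Therefore $\Pi_h$ is a projection onto $V_h|_{\Gamma_D}$, and
$$\int_{\Gamma_D}\Pi_hg=\int_{\Gamma_D}g,\qquad|\Pi_hg(a)|\le4|\Gamma_a|^{-1}\|g\|_{L^1(\Gamma_a)}. \tag{3.4}$$

Let $v_h\in V_h$ be any function with trace $\Pi_hg$ on $\Gamma_D$. The definition of $H_h$ and Galerkin orthogonality give $(\nabla H_hg,\nabla z)=(\nabla H_hg,\nabla\zeta)=(\nabla v_h,\nabla\zeta)$. With (2.3) and (2.4), we obtain
$$E(g):=(Hg-H_hg,w)=-(g-\Pi_hg,\partial_nz)_{\Gamma_D}-(\nabla v_h,\nabla\zeta). \tag{3.5}$$
In particular, $E(g)$ is the integral of $g$ against a fixed function in $L^1(\Gamma_D)$. This justifies interchanging $E$ with the sums and integrals below. The supremum of $E(g)$ over $w$ is $\|Hg-H_hg\|_{L^{p'}(\Omega)}$.

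**Proposition 3.6.** *If $g=v|_{\Gamma_D}$ with $v\in H_N^2$, then $\|Hg-H_hg\|\lesssim h^2\|v\|_{H^2(\Omega)}$.*

*Proof.* Take $p=2$ and put $\xi=v-i_hv$, so that $\|\xi\|_{L^\infty(K)}\lesssim h\|\nabla^2v\|_K$. Let $v_h$ have the nodal values of $\Pi_hg$ on $\Gamma_D$ and those of $v$ elsewhere. Since $\Pi_hg-i_hv=\Pi_h\xi$ on $\Gamma_D$, (3.2) and (3.4) give $\|\nabla(v_h-v)\|\lesssim h\|\nabla^2v\|$. By (3.3),
$$|(\nabla v_h,\nabla\zeta)|=|(\nabla(v_h-v),\nabla\zeta)-(\Delta v,\zeta)|\lesssim h^2\|\nabla^2v\|.$$

For a face $F\subset\Gamma_D$, let $\tilde F$ be the union of $F$ and its neighbors in $\Gamma_D$, and let $D_F$ be the union of the cells touching $\tilde F$. The trace and Poincaré inequalities provide a vector $\mathbf b$ with $\|\nabla z-\mathbf b\|_{L^1(\tilde F)}\lesssim\|\nabla^2z\|_{L^1(D_F)}$. If $\tilde F$ is not straight, the tangential derivative of $z$ vanishes on two nonparallel faces, so $|\tilde F||\mathbf b|$ obeys the same bound. In both cases,
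$$\inf_{b\in\mathbb R}\|\partial_nz-b\|_{L^1(\tilde F)}\lesssim\|\nabla^2z\|_{L^1(D_F)}\lesssim h\|r^{1-\mu}\nabla^2z\|_{D_F}.$$
Now $g-\Pi_hg=\sum_F(\xi1_F-\Pi_h(\xi1_F))$. Each term is supported in $\tilde F$, has integral zero, and is bounded by $ch\|\nabla^2v\|_{D_F}$. The Cauchy–Schwarz inequality and (2.2) therefore bound the boundary term in (3.5) by $ch^2\|\nabla^2v\|$. □

For rough data we need local bounds on $\zeta$. Put $\varepsilon_t=(\mathfrak h(y)/t)^\nu$ in case (F), and $\varepsilon_t=(\mathfrak h(y)/t)^\mu=ht^{-\mu}$ in case (V). For $\mathfrak h(y)\le t\le T$, formula (3.1) gives $\mathfrak h\lesssim t\varepsilon_t$ on $U_t$. We can thus fix $C_*\ge1$ such that, for $C_*\mathfrak h(y)\le t\le T$, all cells meeting $\overline U_t$ have diameter at most $t/16$. For these $t$ and any union $D\subset\overline U_t$ of cells, (3.2) implies
$$t^{-1}\|\phi-i_h\phi\|_D+\|\nabla(\phi-i_h\phi)\|_D\lesssim\varepsilon_t[\phi]_t. \tag{3.6}$$

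**Proposition 3.7.** *In either of the cases* (F) *and* (V)*, let $t=2^{-k}T\ge C_*\mathfrak h(y)$ with $k\in\mathbb N_0$. Then*
$$N(y,t):=\varepsilon_t\|\nabla\zeta\|_{U_{t/2}}+t^{-1}\|\zeta\|_{U_t}\lesssim\Big(\frac tT\Big)^\beta T^{-1}\|\zeta\|_{U_T}+\sum_{t\le\rho\le T}\Big(\frac t\rho\Big)^\beta\varepsilon_\rho^2[z]_\rho,$$
*where $\rho$ runs through $t,2t,\dots,T$.*

*Proof.* *Step 1: a local energy estimate.* We show
$$\|\nabla\zeta\|_{U_{t/2}}\lesssim\varepsilon_t[z]_t+t^{-1}\|\zeta\|_{U_t}. \tag{3.7}$$
Let $\xi=z-i_hz$ and $e=i_hz-z_h\in V_h^0$. Take a smooth cut-off $\omega$ that equals one on $U_{t/2}$, vanishes outside $U_{3t/4}$, and satisfies $|\nabla^i\omega|\lesssim t^{-i}$ for $i\le2$. Let $D\subset\overline U_t$ be the union of the cells meeting its support. Put
$$X=\|\omega\nabla e\|,\qquad Y=t^{-1}\|e\|_D,\qquad\vartheta=\omega^2e-i_h(\omega^2e).$$
Since $e$ is affine on each cell,
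$$\|\nabla\vartheta\|_K\lesssim h_K\big(t^{-1}\|\omega\nabla e\|_K+t^{-2}\|e\|_K\big).$$
Hence $\|\nabla i_h(\omega^2e)\|\lesssim X+Y$ and, by the inverse inequality, $|(\nabla e,\nabla\vartheta)|\lesssim Y(X+Y)$. Galerkin orthogonality gives
$$X^2=(\nabla e,\nabla\vartheta)-(\nabla\xi,\nabla i_h(\omega^2e))-2(\omega\nabla e,e\nabla\omega)\lesssim(Y+\|\nabla\xi\|_D)(X+Y).$$
So $X\lesssim Y+\|\nabla\xi\|_D$, and (3.7) follows from (3.6).

*Step 2: a local dual problem.* Let $t\le T/16$ and let $\psi$ be supported in $U_t$ with $\|\psi\|=1$. Let $\phi\in H^1(U_T)$ solve $-\Delta\phi=\psi$, with $\phi=0$ on $\Gamma_D\cup\Sigma_T$ and the natural condition on $\Gamma_N$. By (2.5), $\|\nabla\phi\|_{U_T}\lesssim t$. For $t<\rho<T$, Green's formula and (2.5) show that $\Psi(\rho)=\|\nabla\phi\|_{U_T\setminus U_\rho}^2$ satisfies $\Psi\le-\frac\rho{2\beta}\Psi'$. Therefore
$$\|\nabla\phi\|_{U_T\setminus U_\rho}\lesssim t(t/\rho)^\beta. \tag{3.8}$$

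Multiply $\phi$ by a radial cut-off that equals one on $U_{T/8}$ and vanishes outside $U_{T/4}$. The product is $\tilde\phi=G(\psi+\psi_1)$, where $\psi_1$ is supported in $U_T$. By (2.5) and (3.8), $\|\psi_1\|\lesssim(t/T)^{1+\beta}$. Galerkin orthogonality gives
$$(\zeta,\psi)=(\nabla\zeta,\nabla(\tilde\phi-i_h\tilde\phi))_{U_{T/2}}-(\zeta,\psi_1).$$
Split $U_{T/2}$ into $D_t=U_t$ and the rings $D_\rho=U_\rho\setminus U_{\rho/2}$ with dyadic $2t\le\rho\le T/2$. We use (3.6) on the cells meeting $D_t$, and (3.2) with $h_K\lesssim\rho\varepsilon_\rho$ on the cells meeting a ring. Then (2.6) at radius $2\rho$ and (3.8) yield
$$\|\nabla(\tilde\phi-i_h\tilde\phi)\|_{D_\rho}\lesssim\varepsilon_\rho\,t(t/\rho)^\beta.$$

*Step 3: iteration.* Put $b_t=t^{-1-\beta}\|\zeta\|_{U_t}$. Taking the supremum over $\psi$ and then applying (3.7), we find
$$b_t\lesssim b_T+\sum_{t\le\rho\le T/2}\varepsilon_\rho\rho^{-\beta}\|\nabla\zeta\|_{U_\rho}\lesssim b_T+\sum_{2t\le\rho\le T}\varepsilon_\rho^2\rho^{-\beta}[z]_\rho+\sum_{2t\le\rho\le T}\varepsilon_\rho b_\rho.$$
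For $t>T/16$ this is trivial. The last sum contains only radii larger than $t$, and $\sum_\rho\varepsilon_\rho\lesssim1$. The discrete Gronwall inequality therefore removes this sum at the cost of a constant factor. Together with (3.7), this proves the assertion. □

In case (V), Proposition 2.4(i) gives $\varepsilon_\rho^2[z]_\rho\lesssim h^2\rho^{\Lambda-2\mu}L(\rho)$. Since $\Lambda-2\mu<\lambda$, the sum in Proposition 3.7 is dominated by the bound for its first term. Using (3.3) and monotonicity in $t$, we conclude
$$t^{-1}\|\zeta\|_{W_t}+ht^{-\mu}\|\nabla\zeta\|_{W_t}\lesssim h^2t^{\Lambda-2\mu}L(t),\qquad r_*\le t\lesssim1. \tag{3.9}$$

We turn to data supported in one segment $I\in\mathcal I$ and write $R=R_I$. If $R\ge r_*$, then $\mathfrak h\sim R(r_*/R)^{\mu/\nu}$ on $7I$. So there is $C_1\ge1$ such that $R\ge C_1r_*$ implies $R\ge C_*\sup_{3I}\mathfrak h$. In that case, let $\mathcal S_I$ be the set of those numbers $t=R,R/2,\dots$ that are at least $C_*\sup_{3I}\mathfrak h$, and let $t_0$ be the smallest of them. For $y\in3I$ and $t\in\mathcal S_I$ we have
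$$t_0\sim\mathfrak h(y),\qquad\varepsilon_t\sim(t_0/t)^\nu\sim hR^{-\mu}(t/R)^{-\nu}. \tag{3.10}$$

**Proposition 3.8.** *Let $g$ be bounded and supported in $I$, with $\|g\|_{I,s,p'}\le1$.*

(i) *If $R\ge C_1r_*$, then*
$$|E(g)|\lesssim h^2R^{\Lambda-2\mu}\sum_{t\in\mathcal S_I}(t/R)^{s+1/p'-2\nu}L_p(R,t).$$

(ii) *If $R<C_1r_*$, then $|E(g)|\lesssim R^\Lambda L(R)+Rr_*^{\Lambda-1}L(r_*)$.*

*Proof.* (i) *Step 1: decomposition.* Choose coordinates in which $I$ lies on the $x_1$-axis. Let $\eta\in C_0^\infty(-1,1)$ be even, with $\int\eta=1$ and $\eta(0)>0$, and put $\eta_t=t^{-1}\eta(\cdot/t)$. Define
$$g_R=g*\eta_R,\qquad g_t=g*(\eta_t-\eta_{2t})\ \ (t<R),\qquad\tilde g=g-g*\eta_{t_0}.$$
Then $g=\tilde g+\sum_{t\in\mathcal S_I}g_t$, and all terms are supported in $2I$. We claim
$$\sum_{i=0}^4t^i\|g_t^{(i)}\|_{L^{p'}}\lesssim R^{1/p'}(t/R)^s,\qquad\|\tilde g\|_{L^{p'}}\lesssim R^{1/p'}(t_0/R)^s. \tag{3.11}$$
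For $g_R$ this is Young's inequality. For an even kernel $\mathsf k$ with integral zero, one has $g*\mathsf k=\frac12\int\mathsf k(\xi)\Delta_\xi^2g\,d\xi$. This proves the bounds for $t<R$ and even $i$, and the odd $i$ follow by interpolation. Finally, $\tilde g=-\frac12\int\eta_{t_0}(\xi)\Delta_\xi^2g\,d\xi$.

*Step 2: one localized piece.* Write $g_t=t^{-1}\int_{3I}g_{t,y}\,dy$ with $g_{t,y}=g_t\,\eta((\cdot-y)/t)$, and put
$$A_t(y)=\sum_{i=0}^2t^i\|g_t^{(i)}\|_{L^\infty(y-t,y+t)}\lesssim\sum_{i=0}^3t^{i-1}\|g_t^{(i)}\|_{L^1(y-t,y+t)}.$$
By (3.11), $\|A_t\|_{L^{p'}}\lesssim R^{1/p'}(t/R)^s$. We show
$$|E(g_{t,y})|\lesssim A_t(y)\big(N(y,4t)+\varepsilon_t^2Z(y,4t)\big). \tag{3.12}$$
By homogeneity we may assume $A_t(y)=1$. The nodal interpolation error of $g_{t,y}$ is at most $c(t_0/t)^2$. Since $\Pi_h$ is a projection that is bounded in $L^\infty$, the same bound holds for $g_{t,y}-\Pi_hg_{t,y}$. This function has integral zero and is supported in $(y-2t,y+2t)$. By (2.7), the boundary term in (3.5) is at most $c(t_0/t)^2Z(y,4t)\lesssim\varepsilon_t^2Z(y,4t)$.

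For the other term, let $v(x)=g_{t,y}(x_1)\eta(x_2/t)/\eta(0)$, so that $|\nabla^2v|\lesssim t^{-2}$. Let $v_h$ have the nodal values of $\Pi_hg_{t,y}$ on $\Gamma_D$ and those of $v$ elsewhere. Both functions vanish outside $U(y,2t)$. The difference $v_h-i_hv$ has $\mathcal O(t/t_0)$ nonzero nodal values, each of size $\mathcal O((t_0/t)^2)$. With (3.6), we get $\|\nabla(v_h-v)\|\lesssim(t_0/t)^{3/2}+\varepsilon_t\lesssim\varepsilon_t$. As $\zeta=0$ on $\Gamma_D$,
$$|(\nabla v_h,\nabla\zeta)|=|(\nabla(v_h-v),\nabla\zeta)-(\Delta v,\zeta)|\lesssim N(y,4t).$$
This proves (3.12).

*Step 3: the remainder.* Localize $\tilde g$ in the same way at scale $t_0$, with pieces $\tilde g_y$, and put
$$\tilde A(y)=t_0^{-1/p'}\|\tilde g\|_{L^{p'}(y-t_0,y+t_0)}.$$
Then $\|\tilde A\|_{L^{p'}}\lesssim R^{1/p'}(t_0/R)^s$. By (3.4), $\Pi_h\tilde g_y$ has boundedly many nonzero nodal values, each at most $c\tilde A(y)$. Its extension $v_h$ by zero nodal values thus satisfies $\|\nabla v_h\|\lesssim\tilde A(y)$. Also $\|\tilde g_y-\Pi_h\tilde g_y\|_{L^{p'}}\lesssim t_0^{1/p'}\tilde A(y)$. Since $\varepsilon_{t_0}\sim1$, (2.7), (3.4) and (3.5) show that (3.12) holds for $\tilde g_y$, with $t=t_0$ and $\tilde A$ in place of $A_t$.

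*Step 4: integration over $y$.* Apply Proposition 3.7 in case (F) with $T=4R$. We bound its first term by (3.9), using $U(y,4R)\subset W_{cR}$, and its sum by Proposition 2.4(iii) and (3.10). This gives
$$\big\|N(\cdot,4t)+\varepsilon_t^2Z(\cdot,4t)\big\|_{L^p(3I)}\lesssim h^2R^{\Lambda-2\mu+1/p}\,\frac tR\,L_p(R,t)\Big(1+\sum_{4t\le\rho\le4R}(\rho/R)^{1/p'-2\nu}\Big).$$
Because $2\nu>1\ge1/p'$, the last bracket is at most $c(t/R)^{1/p'-2\nu}$. Hölder's inequality in $y$ yields
$$|E(g_t)|\le t^{-1}\int_{3I}|E(g_{t,y})|\,dy\lesssim h^2R^{\Lambda-2\mu}(t/R)^{s+1/p'-2\nu}L_p(R,t).$$
The same bound with $t=t_0$ holds for $E(\tilde g)$. Summation proves (i).

(ii) Proposition 2.4(ii) gives $|(g,\partial_nz)_{\Gamma_D}|\lesssim R^\Lambda L(R)$. The cells near $I$ have size $\sim r_*$, and $\|g\|_{L^1}\lesssim R$. Hence $\Pi_hg$ has boundedly many nonzero nodal values, each at most $cR/r_*$. Its extension $v_h$ by zero nodal values vanishes outside $W_{cr_*}$. Summing Proposition 2.4(ii) over the segments that meet $\overline W_{cr_*}$, and using (3.9), we get
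$$\|\partial_nz\|_{L^1(\Gamma_D\cap\overline W_{cr_*})}+\|\nabla\zeta\|_{W_{cr_*}}\lesssim r_*^\Lambda L(r_*).$$
The assertion follows from (3.5). □

**Proposition 3.9.** *Under the assumptions of Theorem* 3.3*, every $\delta q\in Q$ satisfies*
$$\|(H-H_h)B\delta q\|_{L^{p'}(\Omega)}\lesssim M\Theta_h\|\delta q\|_Q,\qquad\|(H-H_h)B\delta q\|\lesssim M\Theta_h^{1/2}\|\delta q\|_Q.$$

*Proof.* Normalize $M\|\delta q\|_Q=1$ and split $B\delta q=v|_{\Gamma_D}+g$ as in Assumption 2.2. Proposition 3.6 handles $v$. For $g$, we use $E(g)=\sum_IE(\chi_Ig)$ and Proposition 3.8.

Since $\Lambda+\tau>0$ and $1+\tau>0$, the segments with $R_I<C_1r_*$ contribute at most $cr_*^{\Lambda+\tau}L(r_*)\lesssim h^{\kappa_v}L(h)$. For the other segments and $t\in\mathcal S_I$, put $X=R_I^\mu$ and $Y=(t/R_I)^\nu$. Then $X,Y\lesssim1$, $XY\gtrsim h$ and $L_p(R_I,t)\lesssim L(XY)$. Thus $\|Hg-H_hg\|_{L^{p'}(\Omega)}\lesssim\mathcal E(\kappa_v,\kappa_e)$, where
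$$\mathcal E(\kappa_1,\kappa_2)=h^{\kappa_1}L(h)+h^2\sum_{I,t}X^{\kappa_1-2}Y^{\kappa_2-2}L(XY).$$

Let $\kappa_0=\min(\kappa_1,\kappa_2)$, and let $\iota=1$ if $\kappa_1=\kappa_2$ and $\iota=0$ otherwise. For dyadic $\xi$, the sum of $X^{\kappa_1}Y^{\kappa_2}$ over the pairs with $\xi/2<XY\le\xi$ is comparable to a geometric sum, and is bounded by $c\xi^{\kappa_0}L(\xi)^\iota$. Summing over $h\lesssim\xi\lesssim1$ gives
$$\mathcal E(\kappa_1,\kappa_2)\lesssim\begin{cases}h^2,&\kappa_0>2,\\ h^2|\ln h|^{2+\iota},&\kappa_0=2,\\ h^{\kappa_0}|\ln h|^{1+\iota},&\kappa_0<2.\end{cases} \tag{3.13}$$
This proves the first estimate.

For the second, Hölder's inequality and $|g|\le1$ imply $\|\chi_Ig\|_{I,sp'/2,2}\lesssim R_I^{\tau p'/2}$. We may therefore repeat the argument with $(2,sp'/2,\tau p'/2)$ in place of $(p,s,\tau)$. The new exponents satisfy
$$\frac{sp'+1}{2\nu}=\frac{p'\kappa_e}2\ge\frac{\kappa_e}2,\qquad\frac{\min(\lambda,1)+\tau p'/2}\mu\ge\frac{p'\kappa_v}2\ge\frac{\kappa_v}2.$$
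Up to constants, $\mathcal E$ is nonincreasing in both arguments. Hence $\|Hg-H_hg\|\lesssim\mathcal E(\kappa_v/2,\kappa_e/2)$. By (3.13), this is at most $ch$ if $\kappa>2$, and at most $ch^{\kappa/2}|\ln h|^{1+\iota}$ if $\kappa\le2$. □

We can now prove the main result.

*Proof of Theorem* 3.3. Let $u=S(q)$ and $\tilde u_h=S_h(q)$. For $\|\delta q\|_Q=1$, put $\delta u=HB\delta q$ and $e=(H-H_h)B\delta q$. Then
$$j'(q)(\delta q)-j_h'(q)(\delta q)=(u-\bar u,e)+(u-\tilde u_h,\delta u)-(u-\tilde u_h,e). \tag{3.14}$$
Write $C=\|f\|+\|\bar u\|_{L^p(\Omega)}+M\|q\|_Q$. By (2.2) and Proposition 2.1, $\|u-\bar u\|_{L^p(\Omega)}\lesssim C$ and $\|\delta u\|_{L^p(\Omega)}\lesssim M$. Since $u-\tilde u_h=(G-G_h)f+(H-H_h)Bq$, estimate (3.3) and Proposition 3.9 give
$$\|u-\tilde u_h\|_{L^{p'}(\Omega)}\lesssim C\Theta_h,\qquad\|u-\tilde u_h\|\lesssim C\Theta_h^{1/2}.$$
The same bounds hold for $e$ with $M$ in place of $C$. Each term in (3.14) is therefore at most $cMC\Theta_h$, and Proposition 3.5 gives the result. □

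## 4. EXAMPLES

We now show that Theorem 3.3 is sharp in two respects. In both examples, $\Omega=(-1,1)\times(0,1)$, $\Gamma_D=\partial\Omega$, $Q_{ad}=Q=\mathbb R$, $f=0$ and $Bq=qg$. Thus
$$q=\frac{(\bar u,Hg)}{\alpha+\|Hg\|^2},\qquad q_h=\frac{(\bar u,H_hg)}{\alpha+\|H_hg\|^2}. \tag{4.1}$$
Constants in this section may depend on $\alpha$.

In the first example, $\bar u=1$ and $g$ is the trace of the polar angle $\theta\in[0,\pi]$, which has a single jump at the origin. Approximating $\theta$ by its translates $\theta(x_1,x_2+\epsilon)$ in (2.4) shows $Hg=\theta$. For $1/h\in\mathbb N$, divide $\Omega$ into squares of side $h$. Let $\mathcal C$ be the set of squares contained in the triangle $\{|x_1|\le x_2\le\frac12\}$. Cut the squares in $\mathcal C$ along both diagonals and all other squares along one diagonal. These meshes are quasi-uniform, and Corollary 3.4(iii) applies.

**Proposition 4.1.** *With $\gamma=\alpha+\|\theta\|^2$, we have*
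$$q_h-q=\frac\pi{8\gamma^2}\,h^2|\ln h|^2+\mathcal O(h^2|\ln h|).$$

*Proof.* *Step 1: reduction to a linear functional.* Write $\ell=|\ln h|$ and $\theta_h=H_hg$. By (4.1), $q=\pi/\gamma$. With $w=1-2q\theta$, the same formula gives
$$(\alpha+\|\theta_h\|^2)(q_h-q)=(w,\theta_h-\theta)-q\|\theta_h-\theta\|^2.$$
Split $g$ by a smooth cut-off around the origin. Proposition 3.6, and Proposition 3.8(i) with $p=2$, $s=\frac12$, $R\sim1$, yield $\|\theta_h-\theta\|\lesssim h$. It remains to prove
$$(w,\theta_h-\theta)=\tfrac q8h^2\ell^2+\mathcal O(h^2\ell). \tag{4.2}$$

Let $z=Gw$, $z_h=G_hw$ and $\zeta=z-z_h$. Since $\Delta(x_2^2\theta-x_1x_2\ln|x|)=2\theta$, we have
$$z=q\big(x_2^2\theta-x_1x_2\ln|x|\big)-\tfrac12x_2^2+z_0, \tag{4.3}$$
where $z_0$ is harmonic and vanishes for $x_2=0$. By reflection, $z_0$ is smooth for $|x|<1$. At $y=0$ we thus have $[z]_\rho\lesssim\rho^2L(\rho)$. Proposition 3.7, (3.2) and (3.3) give $\|i_hz-z_h\|_{U(0,\rho)}\lesssim h^2\rho\ell$ for $\rho\ge h$. Denoting the interior points of the square grid by $a$, we obtain
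$$\Big(\sum_{|a|\le\rho}\zeta(a)^2\Big)^{1/2}\lesssim h\rho\ell. \tag{4.4}$$

*Step 2: the discrete equations.* Set $\theta(0)=\pi/2$. Let $v_h\in V_h$ agree with $\theta$ at all grid points and, at the center of each $P\in\mathcal C$, with the mean of the four corner values. Then $\|v_h-\theta\|_{L^1(\Omega)}\lesssim h^2\ell$.

Let $b_h\in V_h$ have the boundary values $\Pi_hg-v_h$ and vanish at interior nodes. Since $\Pi_hg(0)=\pi/2$, we have $|b_h|\lesssim h^2$ and $\|\nabla b_h\|\lesssim h^{3/2}$. By (2.3) and (3.3), $(\nabla b_h,\nabla z_h)=\mathcal O(h^2)$. Testing the equation for $z_h$ with $\theta_h-v_h-b_h\in V_h^0$ gives
$$(w,\theta_h-\theta)=-(\nabla v_h,\nabla z_h)+\mathcal O(h^2\ell).$$

For a square $P$, let $D_P\phi=\phi_{00}-\phi_{10}-\phi_{01}+\phi_{11}$ be the mixed difference of the corner values. With one diagonal, the Dirichlet energy on $P$ is half the sum of the squared differences along the sides. With both diagonals, it is the sum of the squared differences between the corners and the center. If the center value is the mean, the second energy is smaller by $\frac14(D_P\phi)^2$. Such a function is also orthogonal in energy to the hat function of the center. By polarization,
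$$-(\nabla v_h,\nabla z_h)=-\sum_a\sigma_az_h(a)+\frac14\sum_{P\in\mathcal C}D_P\theta\,D_Pz_h, \tag{4.5}$$
where, by Taylor's formula,
$$\sigma_a=4\theta(a)-\sum_{i,\pm}\theta(a\pm he_i)=-h^4\frac{\sin4\theta(a)}{|a|^4}+\mathcal O\Big(\frac{h^6}{|a|^6}\Big).$$

Consider the coefficient of $z_h(a)$ in (4.5) for $\rho/2<|a|\le\rho$. It is $\mathcal O((h/\rho)^4)$ if all or none of the four squares at $a$ belong to $\mathcal C$. At the remaining $\mathcal O(\rho/h)$ points it is $\mathcal O((h/\rho)^2)$. The Euclidean norm of these coefficients is thus $\mathcal O((h/\rho)^{3/2})$. By (4.4), replacing $z_h$ by $z$ on the right of (4.5) causes an error of at most $c\sum_\rho h^2\ell(h/\rho)^{1/2}\lesssim h^2\ell$, where $\rho\ge h$ is dyadic.

*Step 3: evaluation of the sums.* By (4.3), $z=c'x_2-qx_1x_2\ln|x|+\mathcal O(|x|^2)$ with a constant $c'$. The linear term does not contribute to $\sum_a\sigma_az(a)$, because $\sigma_a$ is odd in $a_1$. The remainders in $z$ and $\sigma_a$ contribute $\mathcal O(h^2\ell)$. What is left is a Riemann sum for a function with gradient $\mathcal O(\ell|x|^{-3})$. Hence
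$$\sum_a\sigma_az(a)=\frac q2h^2\int_h^1\frac{\ln\rho}\rho\,d\rho\int_0^\pi\sin4\theta\,\sin2\theta\,d\theta+\mathcal O(h^2\ell)=\mathcal O(h^2\ell).$$

In the second sum we use $D_P\phi=\int_P\partial_1\partial_2\phi$, together with
$$\partial_1\partial_2\theta=-\frac{\cos2\theta}{|x|^2},\qquad\partial_1\partial_2z=-q\ln|x|+\mathcal O(1).$$
On each $P\in\mathcal C$, the function $\ln|x|$ varies by $\mathcal O(1)$. The squares in $\mathcal C$ lie in $\{|x|\ge h\}$ and fill the triangle up to a strip of width $2h$. Therefore
$$\frac14\sum_{P\in\mathcal C}D_P\theta\,D_Pz=\frac q4h^2\int_h^1\frac{|\ln\rho|}\rho\,d\rho\int_{\pi/4}^{3\pi/4}(-\cos2\theta)\,d\theta+\mathcal O(h^2\ell).$$
The two integrals equal $\ell^2/2$ and $1$, which proves (4.2). □

The second example shows that, in an estimate that is uniform over the data, the exponent $\kappa_e$ cannot be increased.

**Proposition 4.2.** *Let $p,s,\tau,\mu,\nu$ and the meshes be as in Theorem* 3.3*. For every small $h$ there are an actuator $g$ satisfying Assumption* 2.2 *with $M\lesssim1$ and a desired state with $\|\bar u\|_{L^p(\Omega)}=1$ such that $|q|\lesssim1$ and $|q-q_h|\gtrsim h^{\kappa_e}$. This remains true if $\Pi_hg$ is replaced by any discrete boundary datum chosen independently of $\bar u$.*

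*Proof.* Let $b=h^{1/\nu}$, and let $\chi\in C_0^\infty(-\frac12,\frac12)$ equal one on $[-\frac14,\frac14]$. Put
$$v=b^s\chi(x_1)\cos(x_1/b)\,e^{-x_2/b}.$$
Let $g=v$ on the bottom edge and $g=0$ elsewhere. Then $|\Delta_t^2g|\lesssim b^s\min(1,t/b)^2\le t^s$, and $g$ vanishes near the vertices, so $M\lesssim1$. Since $|\Delta v|\lesssim b^{s-1}e^{-x_2/b}$, comparison with the barrier $cb^{s+1}(1-e^{-x_2/b})$ gives $|Hg-v|\lesssim b^{s+1}$.

At least $c/b$ cells have a face in $[-\frac18,\frac18]\times\{0\}$. Each contains a disc of radius $\sim b$ within distance $cb$ of the bottom edge. By scaling, periodicity and compactness, the $L^{p'}$ distance on such a disc from $v$ to the affine functions is at least $cb^{s+2/p'}$. For small $h$ the same holds for $Hg$. Hence
$$\inf_{v_h\in V_h}\|Hg-v_h\|_{L^{p'}(\Omega)}\gtrsim b^{s+1/p'}=h^{\kappa_e}.$$
By (4.1), $(\alpha+\|Hg\|^2)(q-q_h)=(\bar u,Hg-v_h)$ with some $v_h\in V_h$ independent of $\bar u$. We choose $\bar u$ by duality. The bound on $q$ also follows from (4.1). □

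## 5. CONCLUSIONS

For a bounded desired state, second-order convergence of a finite dimensional Dirichlet control can be achieved with $\mathcal O(h^{-2})$ triangles in every Lipschitz polygon and for all bounded actuators of positive edgewise Sobolev smoothness. On quasi-uniform meshes, a single jump can cost exactly the factor $|\ln h|^2$. The following questions are not settled here.

1. *The vertex exponent.* We have not proved that $\kappa_v$ is optimal. The value $\mu=\frac1{16}$ in Corollary 3.4(i) is chosen to cover all polygons at once.

2. *Logarithmic factors.* Their sharpness is established only in the situation of Proposition 4.1. In other cases with $\kappa\le2$, lower powers may suffice.

3. *Other elements and dimensions.* The analysis is restricted to linear elements on triangles. The bilinear elements also admitted in [18], higher-order elements, and polyhedral domains would need additional arguments.
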